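# A Short Analysis of Top-k Identification in Combinatorial Bandits with Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Wagde and Saha showed that their algorithm SEEKS-IC finds the best $k$ of $n$ arms from noisy, monotonically aggregated rewards with $O\big(\sum_i \Delta_i^{-2}(\log(n/\delta)+\log\log\Delta_i^{-1})\big)$ comparisons. We give a short, self-contained proof of this theorem, for the same algorithm and with the same bound. A cancellation shows that every comparison estimates a difference of two fixed scores. The analysis then needs to follow only one number, the $k$-th largest score. This removes the construction and chaining of approximately optimal subsets in the earlier proof, along with most of its case analysis.

## 1. Introduction

**Problem Motivation** In a combinatorial bandit with full-bandit feedback, a learner plays $k$ arms together and sees one noisy number. Wagde and Saha [10] allow this number to come from an unknown non-linear function, provided that exchanging an arm for a better one raises its mean. They compare two arms by playing each with the same random companions, and pass these comparisons to the selection algorithm of Ren, Liu and Shroff [9]. Their main result [10, Theorem 5] bounds the cost of finding the best set exactly.

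**Limitations of the Existing Analysis** The proof in [10] follows [9], which treats preferences known only to satisfy transitivity and a triangle inequality. It therefore reasons about pairs of arms throughout. Its most involved step builds, in $k$ stages, an approximately optimal subset of the survivors of each tournament stage, and then links these subsets by chains of witnesses. The main theorem does not need this step.

**Related Work** The closest works are [9] and [10]. The algorithms are theirs, as is the plan of locating a pivot near the $k$-th arm and summing geometrically growing costs. Table 1 in Appendix A compares the proofs. We do not reprove the result of [9] for general preference models.

Cohen, Schmidt-Kraepelin and Mansour [3] earlier used random teammates to reduce team comparisons to the setting of [9].

The DART algorithm [1] rates an arm by the mean reward of sets containing it, and our score is a rescaling of such a mean. The cancellation in Lemma 1 is a fixed-cardinality version of a known identity for differences of Shapley values; see [7].

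Following an order statistic through elimination stages is an idea from median elimination and its top-$k$ extension [4, 8]. For the cost of quickselect [5] we use the textbook shrinkage argument.

**Our Contributions**

- We represent all mean comparisons by one score vector (Section 3).
- We show that a single inequality for an order statistic is all that the tournament must deliver (Lemma 7).
- We deduce the main theorem of [10] with one elimination bound that covers every arm (Theorem 3). No result of [9] or [10] is used.

## 2. Problem Formulation

Let $1\le k<n$. As in [10, Appendix A.1], the arms are strictly ordered by unknown values $\mu_i\in[0,1]$. For the analysis we number them so that $\mu_1>\dots>\mu_n$. Playing a $k$-set $A\subseteq[n]$ returns $F(A)+\eta$, where $F$ is unknown. Below, $S$ denotes a $(k-1)$-subset of $[n]\setminus\{i,j\}$.

**Assumption 1 (Monotonicity)** *If $i<j$, then $F(S\cup\{i\})>F(S\cup\{j\})$ for every $S$.*

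**Assumption 2 (Sub-Gaussian noise)** *Each play draws fresh noise, whose law may depend on the set played, with $\mathbb E e^{\lambda\eta}\le e^{\lambda^2/2}$ for all real $\lambda$.*

**Scale of the rewards.** We use the normalization

$$|F(S\cup\{i\})-F(S\cup\{j\})|\le1. \tag{1}$$

It holds for every $[0,1]$-valued $F$, and for the sum $F(A)=\sum_{i\in A}\mu_i$. A scale condition is implicit in [10], and the theorem is false without one (Appendix A.3). We use (1) only to derive two facts on which [10] also relies: a comparison is sub-Gaussian with scale 2, and the gaps are at most 1. Our proof applies to every instance with these two properties.

**Problem Objective:** Given $\delta\in(0,1]$, output $[k]$ with probability at least $1-\delta$. This set is the unique maximizer of $F$, since any other $k$-set is improved by exchanging a member outside $[k]$ for a missing member of $[k]$.

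Logarithms are natural, and $C$ is an absolute constant that may change from line to line.

## 3. Connecting Combinatorial Feedback to Scores

### 3.1. Preliminaries

A *comparison* of distinct arms $i,j$ draws $S$ uniformly, plays $S\cup\{i\}$ and $S\cup\{j\}$, and subtracts the second reward from the first. Its mean is the Relative-Strength

$$\Delta(i,j)=\mathbb E_S\big[F(S\cup\{i\})-F(S\cup\{j\})\big].$$

Put $\Delta(i,i)=0$. The *gap* of arm $i$ is $\Delta_i=\max\{\Delta(i,k+1),\Delta(k,i)\}$. It lies in $(0,1]$ by Assumption 1 and (1).

**Lemma 1 (Scores)** *There are numbers $w_1>\dots>w_n$ such that $\Delta(i,j)=w_i-w_j$ for all $i,j$.*

**Proof** Set

$$w_i=\binom{n-2}{k-1}^{-1}\sum_{|A|=k,\ i\in A}F(A).$$

In $w_i-w_j$, the sets containing both arms cancel. The others pair off as $S\cup\{i\}$ and $S\cup\{j\}$, which gives $\Delta(i,j)$. Assumption 1 gives the ordering. ■

Additivity of $\Delta$ is asserted in [10, Appendix A.1] by a calculation with one fixed companion set. Lemma 1 accounts for the fact that the law of $S$ depends on the pair. It also gives, for every arm,

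$$\Delta_i\le|w_i-w_k|+(w_k-w_{k+1}). \tag{2}$$

### 3.2. Bounding the Error of Estimated Score Differences

**Lemma 2 (Concentration)** *For $x>0$, the average $\bar\Delta_u$ of $u$ comparisons of $i$ with $j$ satisfies*

$$\mathbb P\big(|\bar\Delta_u-(w_i-w_j)|\ge x\big)\le2e^{-ux^2/8}.$$

**Proof** Hoeffding's lemma [6] states that $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/2}$ when $X\in[-1,1]$. By (1), a comparison is such a variable plus two fresh noise terms. Its centered moment generating function is therefore at most $e^{3\lambda^2/2}\le e^{2\lambda^2}$. By Markov's inequality, each tail is at most $e^{u(2\lambda^2-\lambda x)}$ for $\lambda>0$. Take $\lambda=x/4$. ■

## 4. Algorithm

We restate the four routines of [10]. The two thresholds of IC are equal in every call, so we write both as $s$. We also correct two misprints: the loop in Algorithm 2 skips the pivot, and the bound on group sizes in Algorithm 3 is non-strict, as in [9]. Throughout, $1\le m\le|B|$ and $\epsilon,\beta\in(0,1]$.

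**Algorithm 1: IC$(i,v,\epsilon,s,\beta)$.** Put

$$u^*=\Big\lceil\frac{32}{\epsilon^2}\log\frac4\beta\Big\rceil,\qquad b_u=\sqrt{\frac8u\log\frac{2\pi^2u^2}{3\beta}}.$$

1. For $u=1,\dots,u^*$, compare $i$ with $v$ once more. Return *up* if $\bar\Delta_u>s+b_u$, and *down* if $\bar\Delta_u<-s-b_u$.
2. Apply the same two tests to $\bar\Delta_{u^*}$, with $\epsilon/2$ in place of $b_u$. If neither succeeds, return *mid*.

**Algorithm 2: EQS-IC$(B,m,\epsilon,\beta)$.** Put $r=|B|$ and $\beta'=\beta(r-1)/r$.

1. Choose a uniform pivot $v\in B$ and label it mid. Label each other $i\in B$ by IC$\big(i,v,\frac\epsilon2,0,\frac{\beta}{r(r-1)}\big)$. Let $U,M,D$ be the sets labeled up, mid and down.
2. If $|U|>m$, return EQS-IC$(U,m,\epsilon,\beta')$.
3. If $|U|\le m\le|U|+|M|$, return $U$ and $m-|U|$ random members of $M$.
4. Otherwise return $U\cup M\cup{}$EQS-IC$(D,m-|U|-|M|,\epsilon,\beta')$.

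**Algorithm 3: TKS-IC$(B,m,\epsilon,\beta)$.** Put $B_1=B$, $\epsilon_h=\frac\epsilon4(\frac45)^h$ and $\beta_h=\frac{6\beta}{\pi^2h^2}$. In stage $h=1,2,\dots$:

1. Split $B_h$ into $g_h=\lceil|B_h|/(2m)\rceil$ groups of size at most $2m$.
2. Run EQS-IC$(Q,\min\{m,|Q|\},\epsilon_h,\beta_h/m)$ on each group $Q$.
3. Let $B_{h+1}$ be the union of the outputs, and return it if it has size $m$.

The routine TKS-IC2, which selects the worst arms, is TKS-IC with every comparison negated.

**Algorithm 4: SEEKS-IC$([n],k,\delta)$.** Start with accepted set $S_1=\emptyset$ and undecided set $R_1=[n]$. In round $t=1,2,\dots$, put $\alpha_t=2^{-t}$, $\delta_t=\frac{6\delta}{\pi^2t^2}$ and $k_t=k-|S_t|$.

1. Compute $A={}$TKS-IC$(R_t,k_t,\frac{\alpha_t}3,\frac{\delta_t}3)$ and $\{v\}={}$TKS-IC2$(A,1,\frac{\alpha_t}3,\frac{\delta_t}3)$.
2. Label $v$ mid. Label each other $i\in R_t$ by IC$\big(i,v,\frac{\alpha_t}3,\frac{\alpha_t}3,\frac{\delta_t}{3(|R_t|-1)}\big)$.
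3. Form $S_{t+1}$ by adding the up arms to $S_t$. Let $R_{t+1}$ be the set of mid arms.
4. If $|S_{t+1}|\ge k$ or $|S_{t+1}\cup R_{t+1}|\le k$, return $S_{t+1}$, filled up to size $k$ from $R_{t+1}$ as far as possible.

## 5. Theoretical Analysis

### 5.1. SEEKS-IC Sample Complexity Analysis

Let $N$ be the total number of comparisons, so that $2N$ sets are played. Define

$$H=\sum_{i\in[n]}\Delta_i^{-2}\Big(\log\frac n\delta+\log\log\frac4{\Delta_i}\Big).$$

The constant 4 only keeps the iterated logarithm positive.

**Theorem 3 (Performance of SEEKS-IC; Theorem 5 of [10])** *There is an event $G$ with $\mathbb P(G)\ge1-\delta$ on which SEEKS-IC terminates and returns $[k]$, and $\mathbb E[N\mid G]\le CH$.*

As in the proof in [10], the expectation is taken given the success event.

**Proof Sketch:** A tournament stage lowers the $k_t$-th largest score by at most its tolerance. Hence the pivot's score is within $\alpha_t/3$ of $w_k$. The round then makes no wrong decision and keeps only arms whose scores are within $\alpha_t$ of $w_k$. By (2), arm $i$ takes part only while $2^t\le4/\Delta_i$, and its cost is a geometric sum. The complete proof is in Appendices A.1 and A.2.

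**Remark 4** *The scores also allow the three subroutines to be removed altogether. Appendix A.4 obtains the same bound by comparing every arm with one fixed arm. That variant is not needed for Theorem 3.*

## 6. Conclusion

Averaging over random companions turns a monotone reward function into one score per arm, and the gaps are exactly differences of these scores. The guarantee for SEEKS-IC follows by tracking the $k$-th largest score.

**Future Work:** The identity in Lemma 1 uses the availability of all $k$-sets. It would be useful to know which constrained families of sets admit a similar identity.

## References

[1] M. Agarwal, V. Aggarwal, A. K. Umrawal, and C. Quinn. DART: Adaptive accept reject algorithm for non-linear combinatorial bandits. In *AAAI*, pages 6557–6565, 2021.

[2] S. Bubeck, T. Wang, and N. Viswanathan. Multiple identifications in multi-armed bandits. In *ICML*, 2013. arXiv:1205.3181.

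[3] L. Cohen, U. Schmidt-Kraepelin, and Y. Mansour. Dueling bandits with team comparisons. In *NeurIPS*, 2021. arXiv:2107.02738.

[4] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

[5] C. A. R. Hoare. Algorithm 65: Find. *Communications of the ACM*, 4(7):321–322, 1961.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[7] R. Jia, D. Dao, B. Wang, F. A. Hubis, N. Hynes, N. M. Gürel, B. Li, C. Zhang, D. Song, and C. Spanos. Towards efficient data valuation based on the Shapley value. In *AISTATS*, 2019. arXiv:1902.10275.

[8] S. Kalyanakrishnan and P. Stone. Efficient selection of multiple bandit arms: Theory and practice. In *ICML*, 2010.

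[9] W. Ren, J. Liu, and N. B. Shroff. The sample complexity of best-$k$ items selection from pairwise comparisons. In *ICML*, pages 8051–8072, 2020. arXiv:2007.03133.

[10] A. A. Wagde and A. Saha. Efficient algorithms for combinatorial-bandits with monotonicity. In *OPT2025: 17th Annual Workshop on Optimization for Machine Learning*, 2025.

## Appendix A. Supplementary Material

| Step | Proof in [10], following [9] | This proof |
|---|---|---|
| IC | Five cases for the true mean | Read off from the stopping tests |
| Quickselect accuracy | Induction with four cases, then three more | Induction with one inequality |
| Quickselect cost | Recurrence in size and target rank | Expected size shrinks by a factor $7/8$ |
| Tournament accuracy | A $k$-stage construction, then chains of witnesses | One order statistic |
| Elimination time | Three bounds, by position of the arm | One bound for all arms |

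Table 1: The two proofs of Theorem 3.

### A.1. Guarantees for the Subroutines

Every call uses fresh samples, so each guarantee holds conditionally on the history before the call. The *cost* of a call is its number of comparisons.

**Lemma 5 (IC)** *With probability at least $1-\beta$, the label returned by IC$(i,v,\epsilon,s,\beta)$ is accurate, meaning that*

$$\text{up}\Rightarrow w_i-w_v>s,\qquad \text{down}\Rightarrow w_i-w_v<-s,\qquad \text{mid}\Rightarrow|w_i-w_v|\le s+\epsilon.$$

**Proof** By Lemma 2, every $\bar\Delta_u$ is within $b_u$ of $w_i-w_v$, and $\bar\Delta_{u^*}$ is within $\epsilon/2$ of it, except with probability at most

$$\sum_{u\ge1}\frac{3\beta}{\pi^2u^2}+\frac\beta2=\beta.$$

An up or down label requires the estimate to pass $s$ or $-s$ by more than its error bound. A mid label requires $|\bar\Delta_{u^*}|\le s+\epsilon/2$. The three implications follow. ■

**Lemma 6 (EQS-IC)** *Let $r=|B|$. EQS-IC$(B,m,\epsilon,\beta)$ returns $m$ arms at expected cost at most $Cr\epsilon^{-2}\log(2r/\beta)$. With probability at least $1-\beta$, every returned $i$ and every discarded $j\in B$ satisfy $w_i\ge w_j-\epsilon$.*

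**Proof** *Correctness.* We use induction on $r$, the case $r=1$ being trivial. The labels are all accurate and the recursive call, if any, succeeds, except with probability at most $\beta/r+\beta'=\beta$. If $i$ and $j$ both enter the recursive call, its guarantee applies. Otherwise $i\in U\cup M$ and $j\in M\cup D$, so

$$w_i\ge w_v-\epsilon/2\ge w_j-\epsilon.$$

*Sample complexity.* Let $r\ge2$, and let $r'<r$ be the size of the recursive input, or 0 if there is none. Given the pivot's rank $\ell$ in $B$, the labels are all accurate with probability at least $1-\beta/r\ge1/2$. In that case $r'\le\max\{\ell-1,r-\ell\}$. This maximum has mean at most $3r/4$ for uniform $\ell$, so

$$\mathbb Er'\le\tfrac12\cdot\tfrac{3r}4+\tfrac12\cdot r=\tfrac{7r}8.$$

The expected total number of IC calls is therefore at most $\sum_{d\ge0}(7/8)^dr=8r$.

The ratio of error budget to input size never decreases along the recursion, because $\beta'/r'\ge\beta/r$. So every IC call has error budget at least $\beta/r^2$, and costs at most $C\epsilon^{-2}\log(2r/\beta)$ by the definition of $u^*$. ■

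**Lemma 7 (TKS-IC)** *Let $q(B)$ be the $m$-th largest score in $B$. TKS-IC$(B,m,\epsilon,\beta)$ returns $m$ arms at expected cost at most $C|B|\epsilon^{-2}\log(2m/\beta)$. With probability at least $1-\beta$, all of them have score at least $q(B)-\epsilon$.*

**Proof** *Correctness.* A group that discards an arm keeps $m$ others, so $|B_h|\ge m$ always. The best $m$ arms of $B_h$ lie in at most $m$ groups. With probability at least $1-\beta_h$, the conclusion of Lemma 6 holds in all these groups, and then

$$q(B_{h+1})\ge q(B_h)-\epsilon_h.$$

Indeed, this is clear if the best $m$ arms all survive. If one of them, $j$, is discarded, its group supplies $m$ survivors with scores at least $w_j-\epsilon_h\ge q(B_h)-\epsilon_h$. Now sum over stages, using $\sum_h\epsilon_h=\epsilon$ and $\sum_h\beta_h=\beta$.

*Sample complexity.* Since $|B_{h+1}|\le mg_h$, we have $g_{h+1}\le\lceil g_h/2\rceil$. Hence $g_h\le\lceil x_h\rceil$, where $x_h=|B|/(2^hm)$. A stage with one group is the last, so every executed stage has $x_h\ge1/2$. Thus the routine terminates, and

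$$|B_h|\le2m\lceil x_h\rceil\le4|B|2^{-h}.$$

By Lemma 6, the expected cost is at most

$$C|B|\epsilon^{-2}\sum_{h\ge1}\Big(\frac{25}{32}\Big)^h\log\frac{2mh}\beta\le C|B|\epsilon^{-2}\log\frac{2m}\beta.\qquad■$$

Negating the comparisons negates the scores, so Lemma 7 applies to TKS-IC2 with $-w$ in place of $w$.

### A.2. Proof of Theorem 3

Call round $t$ *good* if the label it gives to each $i\in R_t$ satisfies

$$\text{up}\Rightarrow w_i>w_k,\qquad\text{down}\Rightarrow w_i<w_k,\qquad\text{mid}\Rightarrow|w_i-w_k|\le\alpha_t. \tag{3}$$

If all rounds before $t$ are good, then $S_t\subseteq[k-1]$ and $[k]\subseteq S_t\cup R_t$. So arm $k$ is the $k_t$-th best arm of $R_t$. Moreover, the algorithm stops at this point exactly when $R_t$ has no arm outside $[k]$, and it then returns $[k]$.

Let $E_t$ be the event that round $t$ is executed and all earlier rounds were good. Let $G$ be the event that every executed round is good.

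**Step 1: Rounds are good.** Condition on any history before round $t$ for which $E_t$ holds. With probability at least $1-\delta_t$, both tournaments satisfy Lemma 7 and all labels in line 2 of Algorithm 4 are accurate. Suppose this happens, and put $a=\min_{i\in A}w_i$. Since $A$ consists of $k_t$ arms of $R_t$, we have $a\le w_k$. Lemma 7, applied to the two tournaments, gives

$$w_k-\frac{\alpha_t}3\le a\le w_v\le a+\frac{\alpha_t}3\le w_k+\frac{\alpha_t}3.$$

Accuracy with $s=\epsilon=\alpha_t/3$ now gives (3). A union bound over the first bad round yields $\mathbb P(G)\ge1-\sum_t\delta_t=1-\delta$.

**Step 2: Only arms with small gaps remain.** We claim that

$$\text{on }E_t,\text{ every }i\in R_t\text{ satisfies }2^t\le4/\Delta_i. \tag{4}$$

For $t=1$ this follows from $\Delta_i\le1$. For $t>1$, every score in $R_t$ is within $\alpha_{t-1}$ of $w_k$. Since the algorithm has not stopped, $R_t$ contains an arm outside $[k]$, so $w_k-w_{k+1}\le\alpha_{t-1}$. Then (2) gives $\Delta_i\le2\alpha_{t-1}=4\cdot2^{-t}$, as claimed.

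Taking $i=k$ in (4) shows that on $G$ the algorithm terminates. It therefore returns $[k]$.

**Step 3: Summing the costs.** Let $N_t$ be the cost of round $t$. By Lemma 7 and the definition of $u^*$, its expectation given the earlier history is at most $C|R_t|4^t\log(nt/\delta)$. That history determines $E_t$, and $N\mathbf 1_G\le\sum_tN_t\mathbf 1_{E_t}$. Using (4) to count the arms of $R_t$, we get

$$\mathbb E[N\mathbf 1_G]\le C\sum_{i\in[n]}\ \sum_{t\ge1:\ 2^t\le4/\Delta_i}4^t\log\frac{nt}\delta\le CH.$$

Finally, Step 1 also gives, for every $\delta\le1$,

$$\mathbb P(G)\ge(1-\delta_1)\Big(1-\sum_{t\ge2}\delta_t\Big)\ge\Big(1-\frac6{\pi^2}\Big)\frac6{\pi^2}>\frac15.$$

Dividing by $\mathbb P(G)$ proves $\mathbb E[N\mid G]\le CH$. ■

### A.3. Why a Scale Condition Is Needed

This section is not part of the proof of Theorem 3. It shows that Assumptions 1 and 2 alone do not suffice for any algorithm.

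Take $n=2k$ and standard Gaussian noise. Permute the arm names uniformly at random, let $S^*$ be the best set, and put

$$F(A)=\gamma\sum_{i\in A}\mu_i+\frac14\binom{n-2}{k-1}\mathbf 1\{A=S^*\},\qquad 0<\gamma\le\frac1{12}.$$

Both assumptions hold, and every gap lies in $[1/4,1/3]$. Suppose the conclusion of Theorem 3 held with $\delta=1/2$. By Markov's inequality, the algorithm would output $S^*$ within $T=O(n\log n)$ plays with probability at least $1/4$, where $T$ does not depend on $\gamma$.

As $\gamma\to0$, the law of the first $T$ plays and rewards converges in total variation, so the same would hold at $\gamma=0$. In that instance all rewards are pure noise until $S^*$ is played. The probability of playing or outputting $S^*$ within $T$ plays is thus at most $(T+1)/\binom nk$. This is below $1/4$ for large $n$, a contradiction.

### A.4. A Variant Without Subroutines

The following variant is an accept-and-reject scheme in the style of [2]. Fix any arm $o$, and replace lines 1 and 2 of Algorithm 4 by these:

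1. For each $i\in R_t\setminus\{o\}$, let $z_i$ be the average of $\lceil128\alpha_t^{-2}\log(2n/\delta_t)\rceil$ comparisons of $i$ with $o$. Put $z_o=0$. Let $y$ be the $k_t$-th largest of the $z_i$ with $i\in R_t$.
2. Label $i\in R_t$ up if $z_i-y>\alpha_t/2$, down if $z_i-y<-\alpha_t/2$, and mid otherwise.

**Proposition 8** *With probability at least $1-\delta$, this variant returns $[k]$ after at most $CH$ comparisons.*

**Proof** Condition on a history in $E_t$. By Lemma 2, with probability at least $1-\delta_t$, every $z_i$ is within $\alpha_t/4$ of $w_i-w_o$. The order statistic $y$ is then within $\alpha_t/4$ of $w_k-w_o$. So $z_i-y$ is within $\alpha_t/2$ of $w_i-w_k$, which gives (3). Hence $\mathbb P(G)\ge1-\delta$, and Step 2 of Appendix A.2 applies unchanged.

Round $t$ now always costs at most $C|R_t|4^t\log(nt/\delta)$. The double sum in Step 3 therefore bounds $N$ itself on $G$. ■
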